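# Constant Memory Overhead for Obstruction-Free Queues, but Not Deques, in Executions of Bounded Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequential queue of capacity $C$ fits in an array and two counters. Aksenov, Koval, Kuznetsov and Paramonov showed that an obstruction-free queue for $T<2C$ threads needs $\Omega(T)$ further locations, provided that it treats elements as opaque and keeps them apart from metadata. We show that this overhead is not inherent in the queue.

We give a deterministic, linearizable, obstruction-free queue that stores $C$ arbitrary $w$-bit elements in $C+O(1)$ words of $w=\Omega(\log C)$ bits, for any number of threads. It uses only reads and compare-and-swap. It works until its counters overflow, which takes $2^{\Omega(w)}$ steps, and an operation running alone takes $O(C^3)$ steps. If enough words are known not to be elements (polynomially many in $C$, $T$ and the number of enqueues), then $C+2$ words suffice for a lock-free queue with constant uncontended time.

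Overhead does become unavoidable when elements can be removed at both ends. For word-sized elements, $w\ge 4\log C$ and $16\le T\ll C/w$, every deterministic obstruction-free deque needs $\Omega(T\log(C/(Tw)))$ redundant bits, under any encoding and any single-word primitives. This is $\Omega(T)$ words when $w=\Theta(\log C)$ and $T\le C^{1-\varepsilon}$.

## 1 Introduction

Non-blocking data structures spend memory to protect themselves from slow threads. A thread may prepare a compare-and-swap (`CAS`), stall, and execute it much later, when the expected value happens to be back in the cell. The usual remedies for this ABA problem are a version number in every cell or a shared record for every thread.

Aksenov, Koval, Kuznetsov and Paramonov [1] asked whether such spending is necessary. Can a non-blocking bounded queue have a memory overhead that depends on neither its capacity $C$ nor the number of threads $T$? They obtained constant overhead with `LL/SC` instructions, and also with versioned null values when all elements are distinct. For `CAS` and repeated elements, they proved an $\Omega(T)$ lower bound for $T<2C$ and gave a matching algorithm.

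Their lower bound makes two assumptions. Cells that hold elements hold nothing else except a single null value, and the algorithm's behaviour does not depend on the elements it stores. We consider the question without these assumptions. Memory consists of $m$ words of $w$ bits, which the algorithm may use as it likes. With $U$ possible elements, its *redundancy* is
$$r=mw-C\log U$$
bits. All logarithms are binary.

**Our contribution.** Constant overhead is possible. A stale `CAS` by a dequeuer does not have to be prevented. If it removes an element from the middle of the queue, the dequeuer can keep that element, and its operation is linearized when the element would have reached the front. This gives a short algorithm when some words are not elements.

**Theorem 1.** *Suppose that $(T+1)N+C$ of the $w$-bit words are not elements. There is a queue of capacity $C$ for $T$ threads that uses $C+2$ words, reads and `CAS`, and is linearizable and lock-free in executions with at most $N$ enqueues. Elements may repeat. An operation that overlaps no other takes $O(1)$ steps.*

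Our main result removes the need for spare words.

**Theorem 2.** *Let $\lambda=\lfloor w/16\rfloor\ge 8$ and $C+22<2^\lambda$. There is a deterministic queue of capacity $C$ for arbitrary $w$-bit elements and any number of threads that uses $C+O(1)$ words, reads and `CAS`. Every execution of fewer than $2^\lambda$ steps is linearizable, and in it any operation that runs alone for $O(C^3)$ steps completes. The same holds for a bounded stack.*

A limit on the length of the execution is the usual price of counters in finite words. It does not explain the gap with [1], whose lower bound uses only polynomially many operations.

Finally, we prove a lower bound with no assumption on the encoding. Here a *deque* is a bounded queue with one more operation, `popBack`, which removes and returns the newest element.

**Theorem 3.** *Let $2^{w-1}\le U\le 2^w$, $w\ge4\log C$, $T\ge16$ and $C\ge 2^{40}Tw$. Every deterministic, linearizable, obstruction-free deque of capacity $C$ for $T$ threads, built from arbitrary single-word read-modify-write primitives, has redundancy*
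$$r>\frac{T}{108}\log\frac{C}{Tw}.$$
*This holds even if the deque is required to work only in executions with $O(TC)$ operations.*

**Practical impact.** An array and two counters are enough for a lock-free multi-producer, multi-consumer queue whenever the element type leaves sufficiently many bit patterns unused. We have not benchmarked this algorithm. Theorem 2 is an existence result: it is slow, and its constants are unsuitable for 64-bit words.

**Theoretical impact.** Take $T\le C^{1-\varepsilon}$, executions of polynomial length, and $w$ a large enough multiple of $\log C$. Then a queue needs $O(1)$ extra words, and so does a stack, but a container offering both removal operations needs $\Omega(T)$. Sequentially, all three have the same footprint. The memory cost of a stalled thread therefore depends on the specification of the object.

## 2 Memory Overhead: The Intuition

### 2.1 An Array and Two Counters

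We use the spare words as values `Free(i)` and `Token(p,h)`. The first marks a cell that awaits position $i$ of the queue. The second marks an element that thread $p$ took while believing that the head was at position $h$. Initially `head = tail = 0` and `a[i] = Free(i)` for $0\le i<C$.

```
fun enqueue(x) = while (true) {
  t := tail; h := head
  if t == h + C: return false
  done := CAS(&a[t % C], Free(t), x)
  CAS(&tail, t, t + 1)
  if done: return true
}

fun dequeue() = while (true) {                // thread p
  h := head
  if h == tail: return EMPTY
  x := a[h % C]
  claimed := x is an element && CAS(&a[h % C], x, Token(p,h))
  pass()
  if claimed && !CAS(&a[h % C], Token(p,h), x):  // give x back
    pass(); return x                             // too late: keep x
}

fun pass() {
  h := head
  if h == tail: return
  e := a[h % C]
  if h != head: return
  if e is a token: CAS(&a[h % C], e, Free(h + C))
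  if a[h % C] == Free(h + C): CAS(&head, h, h + 1)
}
```
*Listing 1. A lock-free queue in $C+2$ words.*

A delayed dequeuer may claim position $h+C$, $h+2C$, and so on, instead of $h$. If it continues promptly, it gives the element back. If it sleeps until the head reaches its token, the other threads count the element as dequeued by it. They never need the element itself.

### 2.2 Proof of Theorem 1

Position $i$ is *filled* when `Free(i)` is replaced by an element $x_i$. It is *closed* when `Free(i+C)` is written, and *open* in between.

**Lemma 4.** *The following hold throughout the execution.*

1. *`head` $\le$ `tail` $\le$ `head` $+\,C$. All positions below `tail` have been filled, and all positions below `head` have been closed.*
2. *Cell $i \bmod C$ passes through `Free(i)`, the open period of $i$, `Free(i+C)`, and so on. While $i$ is open, the cell holds $x_i$ or a token whose owner holds $x_i$.*
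3. *Position $i$ is filled only when `head` $>i-C$, and closed only when `head` $=i<$ `tail`.*
4. *No token is written twice.*

*Proof.* We use induction on the steps.

An enqueuer that passes its test has $t<h+C$, so `Free(t)` has already appeared. After its first `CAS`, position $t$ has been filled by some thread. Hence that `CAS` and the increment of `tail` preserve the invariants. Claiming an element and giving it back preserve (2).

Suppose `pass` gets past both tests. When it read $e$, position $h$ had been filled and $h+C$ had not. So if $e$ is a token, it belongs to position $h$. By (4), a successful `CAS` on $e$ closes position $h$, and by (1) `head` still equals $h$. The head is incremented only after $h<$ `tail` and the closing of $h$ have been observed.

For (4), we use the following fact, valid in any prefix that satisfies the invariants.

> (∗) Suppose `pass` starts with `head` $\ge i$ and `tail` $>i$, and throughout the call position $i$ is closed or holds a token. Then `head` $>i$ when the call ends.

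Otherwise `head` $=i$ throughout the call. After the conditional `CAS` on the token, the cell then holds `Free(i+C)`, and by (3) it keeps this value. So the last `CAS` succeeds, a contradiction.

When $p$ writes `Token(p,h)`, either `head` $>h$ already or the token is in position $h$. Only $p$ can give the element back, so by (∗) we have `head` $>h$ after its next `pass`. Thus $p$ never reads $h$ from `head` again. ∎

**Linearizability.** Linearize the enqueue that filled $i$ when `tail` becomes $i+1$. This happens after the filling and before the enqueue returns.

Linearize the dequeue whose token was overwritten at the closing of $i$ when `head` becomes $i+1$. This dequeue fails to give its element back, so it claims nothing further and can only return $x_i$. By (3) and (∗), it returns after its linearization point. Every dequeue that returns an element is of this kind.

Linearize an unsuccessful operation at its second counter read. By (1), the counters then differ by exactly $C$ for an enqueue and by $0$ for a dequeue. The resulting history is that of a bounded queue.

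**Progress.** Suppose an infinite execution completes only finitely many operations. Each counter increment linearizes a different operation, so the counters eventually stop changing. An enqueue iteration that starts after this point would return or increment `tail`. A dequeue iteration that starts after this point cannot write a token, by (∗). So the array also stops changing. A later dequeue iteration then returns, writes a token, or increments `head` by (∗). Each case is a contradiction.

An operation that overlaps no other finds no tokens and up-to-date counters, so it takes one iteration. Only the words `Free(i)` with $i<N+C$ and `Token(p,h)` with $h<N$ are used. This proves Theorem 1. ∎

### 2.3 The Cost of Spare Words

Distinguishing tokens from elements does not cost a bit per cell. If the spare words form at most a $1/C$ fraction of all words, and $C\ge2$, the whole array loses at most $-C\log(1-1/C)\le2$ bits. Still, Theorem 1 cannot store every $w$-bit word. We address this next.

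## 3 Memory Overhead: The Upper Bound

### 3.1 The Upper Bound: Proof Overview

A thread that claims a word does not know when its `CAS` took effect. We therefore store elements verbatim, so that a claimed word always means the same thing. To make room for tokens, we reserve a *different* set of words in each cell. Each element is then barred from at most one cell, and any $b-1$ elements fit into $b$ cells under some cyclic shift.

Three difficulties remain.

- **Enqueuers cannot move elements.** A stale enqueuer could not keep what it removed. So enqueuers collect a whole block of elements in a buffer before choosing its shift. The buffer lives in the unused part of the array, and blocks shrink geometrically as the array fills. Only dequeuers rearrange finished blocks.
- **The shifts take $\Theta(\log^2C)$ bits in total.** However, a block needs a shift only if it contains a reserved word. In most cells the reserved words are highly compressible, and the space saved pays for the shift.
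- **There is no room for per-thread descriptors.** All threads therefore simulate a single sequential machine with $O(1)$ words of state.

### 3.2 Model

Asynchronous threads apply atomic primitives to shared $w$-bit words. Each application is a *step*. The operation `enqueue` returns `false` if $C$ elements are present, and a removal returns `EMPTY` if none are. Linearizability [2] and obstruction-freedom [3] have their usual meanings.

As in [1], only shared memory is counted. In this section a thread uses $O(1)$ private words during an operation, keeps nothing between operations, and needs no identifier.

### 3.3 Auxiliary Notions

**Reserved words.** The array has $n\le C+22$ cells, each either *wide* or *narrow*. For a wide cell $l$, the set $R_l$ consists of all words whose first $\lambda$ bits spell $l$. For a narrow cell, we also require the next $w-5\lambda$ bits to be zero. These sets are pairwise disjoint.

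The remaining bits of a word in $R_l$ form a $\lambda$-bit *stamp* and a *payload*. The payload has $3\lambda$ bits in a narrow cell and at least $14\lambda$ bits in a wide one. Two payload bits indicate its kind.

**Entries.** The *class* of an element $x$ is the cell $l$ with $x\in R_l$, or "none". A *token* stands in for an element and consists of a unique stamp and that element's class, $2\lambda$ bits in all. An *entry* is an element or a token.

An entry *fits* every cell other than its class. It is *short* if its class is a narrow cell. A short entry, or the absence of one, can be written in $5\lambda+2$ bits.

**Cells.** Cell $l$ is *occupied* if it holds an entry that fits it. An element is stored verbatim, and a token is stored as the payload of a word of $R_l$. Otherwise the cell is *free*, and holds a word of $R_l$ whose payload is scratch data. We use scratch data in two ways.

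- A *slot* consists of ten free narrow cells. It can hold any entry, since $w+2\le20\lambda$.
- A *record* is stored in one free wide cell. It holds up to two short entries and three $\lambda$-bit integers, since $13\lambda+6\le14\lambda$.

**The machine.** The machine is sequential and has $O(w)$ bits of registers. An instruction computes on the registers and accesses at most one cell. It may:

- read the cell;
- rewrite its scratch data, if it is free;
- *drop* a fitting entry into it, if it is free;
- *lift* a token from it into a register, leaving it free;
- replace a token in it by the element that the token stands for.

The machine **never overwrites an element stored verbatim in a cell**. Between instructions, the environment may *claim* any such element, replacing it by a new token. Claims do not change classes.

### 3.4 The Sequential Algorithm

**Lemma 5.** *The machine can maintain a list of at most $C$ entries under arbitrary claims. It has a register `size` with the length of the list, a register `front` that is empty or holds the first entry, and a register `want` that is empty or names a cell. It runs the following routines one at a time, each in $O(C^2)$ instructions.*

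- *`Push(x)` appends $x$, provided `size` $<C$.*
- *`Pop` deletes the entry in `front`, provided there is one.*
- *`Advance` leaves the list unchanged. Given an optional argument $(\tau,x)$, where $\tau$ is a token in the list that stands for $x$, it finishes by replacing $\tau$ with $x$.*

*Between routines, each entry is stored exactly once, and a scan of $O(C)$ reads visits all entries.*

*Suppose the list is non-empty, and only calls to `Advance` are made, each starting when `want` is empty or names a cell holding a token. Then `front` is non-empty after $O(C)$ calls and $O(C^2)$ instructions.*

*Proof.* We describe the layout and then the routines. Moving an entry always erases its source.

**Blocks and buffer.** Put $d_0=C$. While $d_{j-1}>0$, put
$$c_j=\max\{2,\lfloor d_{j-1}/21\rfloor\},\qquad d_j=d_{j-1}-c_j.$$
This gives $L=O(\log C)$ numbers with sum $C$ or $C+1$.

The narrow cells form consecutive *blocks* of $c_1-1,\dots,c_L-1$ cells, followed by 20 more cells. The wide cells are $H_0,\dots,H_L$. Thus $n\le C+22$. Slots are numbered from the far end of the narrow cells.

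*Slots $1,\dots,c_j$ lie beyond block $j$.* If $c_j=2$, the last 20 cells suffice. Otherwise $d_j\ge20c_j$, and the later blocks have at least $d_j/2\ge10c_j$ cells.

At any time, blocks $1,\dots,k$ are *sealed*, for some $k<L$. Sealed block $j$ represents $c_j$ consecutive entries, using its cells and one *header*. The newest entries, at most $c_{k+1}$ of them, form the *buffer* in slots $1,2,\dots$

**Layout of a sealed block.** Let the entries be $e_1,\dots,e_c$, and let $b=c-1$ be the number of cells.

- If no entry is short, then $e_1,\dots,e_b$ go into the cells in order, and the header is $e_c$.
- If exactly one is short, the header is a record holding that entry and its rank. The other $b$ entries go into the cells in order.
- Otherwise, the header is a record holding the first two short entries, their ranks, and a shift $s$. The $i$-th of the other $b-1$ entries goes into cell $(i+s)\bmod b$. Each of them rules out at most one of the $b$ shifts, and $s$ is the least shift remaining.

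In every case each entry fits its cell. The layout depends only on classes and is described by $O(1)$ integers.

**Layout of the headers.** Let $D$ be the set of $j\le k$ whose header is an entry of class $H_j$. It is kept in $L=O(w)$ register bits.

If $j\notin D$, the *home* of header $j$ is $H_j$. If $j\in D$, its home is $H_i$, where $i$ is the largest member of $D\cup\{0\}$ below $j$. Homes are distinct, and every header can be stored in its home.

Adding or removing the last header changes no other home. Changing whether $j\in D$ changes at most one other home, that of the next member of $D$.

**Push.** If the buffer has $c_{k+1}$ entries, first seal block $k+1$: compute its layout, drop the entries, update $D$, store the header, and increment $k$. The cells written are free and disjoint from the buffer. Since `size` $<C$, we still have $k<L$. Then append $x$ to the buffer. No lift is needed.

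**Pop.** Erase `front`. Both `Push` and `Pop` update `size`.

**Advance.** If `front` is empty and the list is not, start or resume the procedure *Fetch* below. Whenever Fetch has to move an entry out of an occupied cell $l$, it reads the cell. If it finds a token, it lifts it. If it finds an element, it *suspends* with `want` $=l$, and retries this move when resumed. At all other times `want` is empty.

Once Fetch suspends or ends, or at once if it was not needed, `Advance` performs the optional replacement. This is always possible in place, because $x$ and $\tau$ have the same class.

Fetch has its own registers, including one called the *carry*, and works as follows.

1. If the buffer is empty, unseal block $k$. Move its $i$-th entry to slot $i$ for every $i$, taking the header last. Then remove $k$ from $D$ and decrement $k$.
2. Move the first entry of the buffer to the carry, and shift the buffer down.
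3. For $j$ from the current value of $k$ down to $1$, *exchange* with block $j$.
4. Move the carry to `front`.

Before the exchange with block $j$, the list consists of blocks $1,\dots,j$, the carry, the later sealed blocks, and the buffer, in this order. Let the block hold $e_1,\dots,e_c$, and let the carry be $e_{c+1}$. The exchange leaves $e_2,\dots,e_{c+1}$ in the block and $e_1$ in the carry, in four stages.

- (a) Move header $j$ into registers, leaving $D$ unchanged. Compute the new layout. Move into registers the at most three entries that have a block cell in the old layout but not in the new one.
- (b) Each entry still in the block has an old cell and a new cell. Extend this map to a permutation of the block by matching the remaining cells in increasing order. Apply the permutation one cycle at a time, starting each cycle at its least cell. This needs two entry registers and $O(c^2)$ instructions, and drops entries only into their new cells.
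- (c) Drop the entries in registers that belong in block cells. Put $e_1$ in the carry.
- (d) If $D$ has a member greater than $j$, move the header of the least such member $j'$ into a register. Then update the membership of $j$ in $D$. Store the new header $j$, and header $j'$ if there is one, in their homes.

**Pushes while Fetch is suspended.** If Fetch is suspended in step 1, `Push` first cancels it by dropping the moved entries back into their cells. The header has not yet moved, so no lift is needed.

Otherwise Fetch is suspended in an exchange with some block $j\le k$, and `Push` proceeds as usual. It touches only the buffer, block $k+1$, and the home of header $k+1$. That home differs from all earlier homes, including those temporarily vacated. Adding $k+1$ to $D$ does not change a $j'$ already chosen in (d). If (d) finds no $j'$, it does not suspend. So the exchange can resume correctly.

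**Cost.** One Fetch makes $O(C)$ lifts and executes $O(C^2)$ instructions. Under the hypothesis of the last claim, every call to `Advance` starts Fetch or makes at least one lift. Each optional replacement costs $O(C)$ instructions. The bounds follow. ∎

### 3.5 The Upper Bound: Complete Proof

We first build a place to keep the machine's registers.

**Lemma 6.** *In executions of fewer than $2^\lambda$ steps, $O(1)$ words implement a linearizable $O(w)$-bit variable with operations `LL` and `SC`. `LL` reads the variable. `SC` either writes it or fails, and succeeds only if no `SC` has succeeded since the caller's last `LL`. Without interference, an `LL` followed by an `SC` succeeds in $O(1)$ steps.*

*Proof.* Keep two banks of $O(1)$ words, each word holding a $\lambda$-bit tag and a piece of the value. A root word $(v,i)$ holds a version and names the active bank. Versions and tags start at zero.

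`LL` reads the root, bank $i$, and the root again, and repeats until the two reads of the root agree.

`SC` changes the root from $(v,i)$ to $(v+1,i)$ by `CAS`. It then writes each word of bank $1-i$ with tag $v+1$, using a read-and-`CAS` loop. Finally it changes the root from $(v+1,i)$ to $(v+2,1-i)$. It fails if either `CAS` on the root fails or if it reads a tag above $v+1$.

Each positive tag belongs to one call, and the tag of a word only increases. When the final `CAS` succeeds, no larger tag has been issued, so the new active bank holds exactly the caller's value. Earlier writers to this bank have smaller tags and cannot change it. New writers to it appear only after it becomes inactive.

Thus a bank never changes while it is active. Linearize `LL` at its last read and a successful `SC` at its last `CAS`. ∎

We now simulate the machine. The variable of Lemma 6 holds the registers and at most one *pending write* $(l,u,u')$ with $u\in R_l$. One more word is a counter, incremented by `CAS`, that issues the stamps $1,2,\dots$ Initially every cell is free with stamp $0$. Each reserved word subsequently prepared for a cell gets a new stamp.

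The function `next(S)` computes the state after one instruction, reading at most one cell. If the instruction should change cell $l$ from the word $u$ just read to $u'$, it records $(l,u,u')$ as the pending write. Otherwise it records none. If $S$ is out of date, the result is irrelevant, because the following `SC` fails. The function `start(S, ·)` returns the state at the beginning of the given routine. A state is *idle* if no routine is running; Fetch may be suspended in an idle state.

```
fun sync() = while (true) {
  S := LL()
  if S.pending == (l, u, u'): CAS(&a[l], u, u')
  if S is idle: return S
  SC(next(S))
}

fun enqueue(x) = while (true) {
  S := sync()
  if S.size == C: return false
  if SC(start(S, Push(x))): return true
}

fun dequeue() {
  held := none
  while (true) {
    S := sync()
    if held == (τ, x):
      if a scan of the entries finds τ:
        if SC(start(S, Advance(τ, x))): held := none
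      else if SC(S): return x
    else if S.size == 0: return EMPTY
    else if S.front is not empty:
      if SC(start(S, Pop)) && S.front is an element: return S.front
    else if S.want == l && (x := a[l]) is not in R_l:
      τ := a new token for x
      if CAS(&a[l], x, a word of R_l carrying τ): held := (τ, x)
    else SC(start(S, Advance()))
  }
}
```
*Listing 2. An obstruction-free queue for arbitrary words.*

**Lemma 7.** *Each pending write takes effect exactly once, after the successful `SC` that first publishes it and before the next successful `SC`. The execution simulates a run of the machine, in which each successful `CAS` on the array in the body of `dequeue` is a claim.*

*Proof.* We use induction on the steps, and show also that no reserved word is installed twice in a cell.

Suppose an `SC` first publishes $(l,u,u')$. Its caller attempted the previous pending write before reading $u$, and no other `SC` succeeded in between. All earlier pending writes have therefore taken effect. Their expected words are gone for good, so late attempts at them fail.

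The `CAS` in `dequeue` expects a word outside $R_l$. But $u\in R_l$, because the machine never overwrites a verbatim element. Hence $u$ remains until the first attempt at the new write, which succeeds. The caller of the next successful `SC` makes such an attempt beforehand. Since stamps are new and each write takes effect once, reserved words do not recur.

Finally, whenever the `CAS` in `dequeue` succeeds, however late, the cell holds a word $x\notin R_l$. The cell is therefore occupied by the element $x$, and the step is a legal claim.

Order each instruction at its cell write if it has one, otherwise at its cell read, and otherwise at its `SC`. This gives the required run. ∎

**Linearizability.** The abstract queue is the machine's list, with each token read as the element it stands for. Claims and `Advance` do not change it. We choose the linearization points as follows.

- A successful enqueue is linearized at the `SC` that starts its `Push`.
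- An `SC` that starts a `Pop` of an element linearizes the caller's dequeue.
- An `SC` that starts a `Pop` of a token linearizes the dequeue that *created the token*.
- An operation that returns `false` or `EMPTY` is linearized at its last `LL`. The machine is then idle, so `size` is exact.

Only the third case needs an argument. Consider a dequeuer with `held` $=(\tau,x)$. A scan followed by a successful `SC` is accurate, because no instruction runs during the scan and claims neither move nor remove tokens.

The token $\tau$ leaves the list either through its owner's `Advance(τ,x)` or through a `Pop`. In the first case, $\tau$ is replaced before any `Pop` can start and before the owner's next `sync` returns. The owner then continues without a token and has not been linearized. In the second case, the owner is still pending with `held` $=(\tau,x)$. It can start no further routine and make no further claim, and its only possible response is $x$.

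Conversely, a dequeuer returns its held element only after an accurate scan has missed $\tau$, hence only after that `Pop`. So every completed operation is linearized exactly once, within its interval and with the correct response. A pending operation is linearized at most once.

**Progress.** Let a thread run alone. After its current iteration, all its `SC` calls and claims succeed, and `sync` finishes any routine in $O(C^2)$ steps. An enqueue therefore completes.

A dequeue first returns or restores any element it holds. While `front` is empty, it then calls `Advance` exactly as Lemma 5 requires, claiming cell `want` first if necessary. Including the scans, `front` is filled within $O(C^2)$ steps. The thread pops it, and repeats only if it was another thread's token. This happens at most $C$ times, for a total of $O(C^3)$ steps.

The memory consists of at most $C+22$ cells and $O(1)$ further words. Stamps and versions never exceed the number of steps, so they fit in $\lambda$ bits.

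**Stacks.** Let the last entry of the buffer play the role of `front`, and let Fetch consist of step 1 alone. A popping thread reads that slot between its `LL` and its `SC`. The rest of the proof is unchanged. This proves Theorem 2. ∎

## 4 Memory Overhead: The Lower Bound

The algorithms above fail for a deque. If `popBack` reaches a token while many older elements remain, the missing element cannot be credited to a dequeue. We now show that no other encoding avoids the cost.

### 4.1 The Lower Bound: Proof Overview

With little redundancy, the memory of a full deque is close to random. We use this to pause $\Theta(T)$ threads, each about to change a nearly arbitrary cell from a nearly arbitrary word. We then fill the deque with fixed contents, so that the memory retains only about $r$ bits about the paused threads.

After a further refill, many sets of paused steps can damage the memory. Most of the contents must survive the damage, because pending operations can affect only the ends of the list. The memory thus behaves as an error-correcting code, and a packing argument bounds its redundancy.

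### 4.2 Auxiliary Notions

Put
$$q=2^w,\qquad \Lambda=\frac{C}{Tw}\ge2^{40},\qquad h=\Big\lfloor\frac{T-4}{12}\Big\rfloor\ge\frac T{27},\qquad k=2h.$$
Assume for contradiction that $r\le\frac h4\log\Lambda$. In particular, $r\le C/48$. Also $r\ge0$, since one thread must be able to recover the $C$ elements enqueued by another. Hence $C/2\le m\le2C$.

Split the set $V$ of elements into $V_0$, of size $\lfloor U/C\rfloor$, and its complement $V_1$. Then
$$|V_0|\ge2^{w/2},\qquad |V_1|^C\ge U^C/4.$$

Set aside one thread as the *sweeper*, and form $2k+1$ *teams* of three threads. Each team is used at most once, so its members begin in their initial states.

For $v,u\in V^C$, the *test* $(v,u)$ of a team $(p,p',p'')$ runs the following operations one at a time:

1. $p$ enqueues $v$;
2. $p'$ dequeues $C$ times and then enqueues $u$;
3. $p''$ dequeues $C$ times.

The test *passes* if all responses are those of a sequential, initially empty deque. A configuration is *clean* if all tests of the first unused team pass.

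To *clean* a configuration, let the sweeper dequeue until it receives `EMPTY`. If the first unused team now has a failing test, run that test and repeat.

**Lemma 8.** *In an execution with at most $k$ paused operations, all cleanings together run at most $k$ failing tests.*

*Proof.* Fix a linearization. For each failing test, some paused operation is linearized between the preceding `EMPTY` and the test's last operation. These intervals are disjoint. ∎

Let $\Omega=\{1,\dots,m\}\times\{0,1\}^w$. A memory state $x$ *matches* $(l,a)\in\Omega$ if $x_l=a$. A thread *threatens* $(l,a)$ if its next step accesses cell $l$ and would change it if it held $a$. For a uniformly random $x$, the number of matches in a set $A\subseteq\Omega$ is a sum of $m$ independent indicators, with mean $|A|/q$.

### 4.3 The Lower Bound: Complete Proof

**First step: pausing one thread.**

**Lemma 9.** *For every clean configuration, there are at least $|\Omega|/8$ pairs $(l,a)$ for which the next team can extend the execution so that one new thread is paused and threatens $(l,a)$. Its operation is a dequeue or an enqueue of an element of $V_0$.*

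*Proof.* Let $x(v)$ be the memory state after $p$ enqueues $v$. The map $v\mapsto x(v)$ is injective, since $p'$ recovers $v$. So these states form a $2^{-r}$ fraction of all states.

Fix $v$, and consider the runs of $p'$ in the tests $(v,u)$ with $u\in V_0^C$. They end in distinct memory states, since $p''$ recovers $u$. There are at least $2^{Cw/2}$ such runs, so at least $C/2$ cells are changed by one run or another.

For each such cell $l$, take a run that changes it, and pause $p'$ just before the first change. Then $p'$ threatens $(l,x(v)_l)$.

Let $A$ be the set of pairs obtained in this way, over all $v$. Every $x(v)$ has at least $C/2$ matches in $A$. If $|A|/q\le C/4$, Hoeffding's inequality bounds the fraction of such states by
$$e^{-2(C/4)^2/m}\le e^{-C/16}<2^{-r},$$
a contradiction. So $|A|>Cq/4\ge|\Omega|/8$. ∎

**Second step: making the memory forget.** Alternate cleaning and Lemma 9 until $k$ threads are paused, and then clean once more. By Lemma 8, a team remains unused.

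For at least an $8^{-k}$ fraction of the sequences $P\in\Omega^k$, this produces a clean configuration whose $i$-th paused thread threatens $P_i$. Fix one such configuration for each $P$.

For a given team and $v\in V^C$, consider the set of memory states from which $p'$, starting in its initial state, would dequeue $v$. These $U^C$ sets are disjoint. So the set for some $v^*$ has at most $q^m/U^C=2^r$ members.

In each configuration, let the thread $p$ of the next team enqueue that team's $v^*$. By the pigeonhole principle, one team and one resulting memory state $\sigma$ are shared by a family $\mathcal P\subseteq\Omega^k$ of density at least
$$\frac{8^{-k}2^{-r}}{2k+1}\ge 32^{-k}2^{-r}.\tag{1}$$

For $u\in V_1^C$, let $E(u)$ be the state reached from $\sigma$ when $p'$ dequeues $C$ times and enqueues $u$. It does not depend on $P\in\mathcal P$. By cleanliness, these enqueues succeed and $E$ is injective. So its image $X$ has
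$$|X|\ge2^{-r-2}q^m.\tag{2}$$

**Third step: decoding a damaged state.** Starting from a memory state $y$, let $p''$ call `popBack` $C$ times. Let $G(y)$ be the first $C-k$ responses that lie in $V_1$.

**Lemma 10.** *Let $P\in\mathcal P$ and $u\in V_1^C$. If $y$ arises from $E(u)$ by letting some of the paused threads take one step each, then $G(y)=(u_C,\dots,u_{k+1})$.*

*Proof.* Fix a linearization of the whole execution. From the enqueue of $u_1$ onward, only paused dequeues remove entries at the front. Removing $u_j$ there requires removing $u_1,\dots,u_{j-1}$ there first, so it is impossible for $j>k$.

Every entry placed behind $u_1$ is either some $u_j$ or one of at most $k$ elements of $V_0$ supplied by paused enqueues. Thus the calls to `popBack` return $u_C,\dots,u_{k+1}$ in order, interleaved with at most $k$ elements of $V_0$. ∎

**Fourth step: many ways to damage a state.** Put $\rho=2^{-12}\Lambda^{-1/4}$. Call a sequence over $\Omega$ *$0$-rich* if it is a prefix of a member of $\mathcal P$. For $j\ge1$, call $\pi$ *$j$-rich* if it has an extension $\pi'$, possibly $\pi$ itself, such that $\pi'\omega$ is $(j-1)$-rich for at least $\rho|\Omega|$ letters $\omega$.

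**Lemma 11.** *The empty sequence is $h$-rich.*

*Proof.* We claim that if a sequence of length $k-d$ is not $j$-rich, then at most a $2^d\rho^{d-j+1}$ fraction of its completions lie in $\mathcal P$.

This is immediate if $j=0$ or $d=0$. Otherwise, none of its one-letter extensions is $j$-rich, and fewer than a $\rho$ fraction of them are $(j-1)$-rich. By induction, the fraction is at most
$$\rho\cdot2^{d-1}\rho^{d-j}+2^{d-1}\rho^{d-j+1}=2^d\rho^{d-j+1}.$$

If the empty sequence were not $h$-rich, the density of $\mathcal P$ would be less than $2^k\rho^h=32^{-k}\Lambda^{-h/4}\le32^{-k}2^{-r}$. This contradicts (1). ∎

For each $1\le j\le h$ and each $j$-rich $\pi$, fix a witnessing extension $\pi'$ and its set of letters $A(\pi,j)$. Since $|\Omega|\le2^{2w}$ and $k\le T/6$, there are at most $h|\Omega|^k\le2^{Tw/2}$ such sets.

Call a memory state *typical* if it has at least $\rho m/2$ matches in every one of these sets. We have
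$$\rho m\ge2^{-13}\Lambda^{3/4}Tw\ge2^7\Lambda^{1/4}Tw.\tag{3}$$
By the Chernoff bound, the fraction of atypical states is at most $2^{Tw/2}e^{-\rho m/8}$. This is at most $2^{-r-3}$, by (3) and $r\le T\log\Lambda\le T\Lambda^{1/4}$. By (2), at least $2^{-r-3}q^m$ members of $X$ are typical.

**Fifth step: packing.** Partition $X$ into *fibres* according to $(u_{k+1},\dots,u_C)$. Each fibre has at most $2^{kw}$ members.

For $x\in X$ and a cell $l$, define the *prediction* for $x_l$ to be the most common word in cell $l$ among the members of $x$'s fibre that agree with $x$ on cells $1,\dots,l-1$. Break ties in a fixed way. Call $l$ a *surprise* of $x$ if the prediction is wrong. Each surprise at least halves the set of agreeing members, so $x$ has at most $kw$ surprises.

Fix a typical $x\in X$. Start with $\pi$ empty. For $j=h,\dots,1$, choose a cell $l$ with $(l,x_l)\in A(\pi,j)$ that is not a surprise and has not been chosen before. Then replace $\pi$ by $\pi'$ followed by $(l,x_l)$. By (3), each round offers at least $\rho m/2-kw-h\ge\rho m/4$ choices.

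The final sequence extends to some $P\in\mathcal P$. In the execution for $P$ that ends in memory state $x$, release for one step each the $h$ threads that threaten the chosen pairs. The resulting state $y$ differs from $x$ in exactly the chosen cells. So each typical $x\in X$ yields at least $(\rho m/4)^h/h!$ distinct states $y$.

Conversely, fix $y$. By Lemma 10, it determines the fibre of $x$. Reconstruct $x$ from left to right, computing each prediction from the cells already known.

- If $y_l$ equals the prediction, cell $l$ was not damaged, so $x_l=y_l$.
- Otherwise, either $l$ is a surprise and $x_l=y_l$, or $l$ was damaged and $x_l$ is the prediction.

The second case occurs at most $kw+h$ times, and exactly $h$ of these occurrences are damage. So $y$ arises from at most $\binom{kw+h}{h}\le(Tw)^h/h!$ states $x$.

Counting the pairs $(x,y)$ in both ways gives
$$2^{-r-3}q^m(\rho m/4)^h\le q^m(Tw)^h.$$
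By (3), this implies $2^{r+3}\ge(2^{-15}\Lambda^{3/4})^h$. Since $2^r\le\Lambda^{h/4}$, we obtain
$$8\ge(2^{-15}\Lambda^{1/2})^h\ge32^h,$$
a contradiction. Hence $r>\frac h4\log\Lambda\ge\frac T{108}\log\Lambda$.

Each team performs $O(C)$ operations, and the sweeper removes no more elements than were enqueued. So every execution used has $O(TC)$ operations. This proves Theorem 3. ∎

Apart from the single released steps, each operation in the proof runs alone until it completes or is paused. If a solo operation takes at most $s$ steps, the proof therefore needs only executions of $O(TCs)$ steps. In particular, it applies under the limit on execution length in Theorem 2, for polynomial $s$ and $w$ a large enough multiple of $\log C$.

### 4.4 Tightness

With spare words for descriptor references, the multi-word `CAS` of Harris, Fraser and Pratt [4] can be implemented in $O(T)$ additional words by reusing descriptors [5]. A deque then consists of an array and one word holding its front index, its size and a version. Each operation atomically updates that word and at most one cell.

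For executions of polynomial length and a large enough $w=\Theta(\log C)$, the spare words cost $O(1)$ bits, as in Section 2.3. In this setting Theorem 3 is tight up to a constant factor for $T\le C^{1-\varepsilon}$.

## 5 Related Work

The closest work is that of Aksenov et al. [1], which posed the question and gave the previous best overhead for arbitrary elements, $O(T)$. Their algorithm is lock-free, whereas that of Theorem 2 is only obstruction-free. Our algorithms do not contradict their lower bound: Listing 1 stores many null values in the array, and Listing 2 also inspects the elements.

Listing 1 inherits its counters and versioned empty cells from Koval and Aksenov [6], who require distinct elements. Writing a thread-specific marker into a cell is also known, from Evéquoz [7] and from Romanov and Koval [8]. In descriptor-based schemes [4, 5, 7], the displaced element remains available in shared memory. We instead leave it with the dequeuer and postpone that thread's linearization. Other bounded designs keep metadata for each cell [3, 9]. Recent constant-time emulations of `LL/SC` with bounded words [10, 11] use space that grows with the number of threads.

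In the sequential setting, a symbol can be freed cheaply by byte stuffing [12] or a change of base [13]. Those encodings make the meaning of a word depend on other words, which a delayed claimer could no longer read. Stage (b) of our exchange is the standard cycle-leader method [14], and Lemma 6 is double buffering with version numbers.

Our lower bound builds on the covering technique [15]. From [1] it takes the pattern of pausing threads, refilling the container, and repeating tests until pending operations stop interfering. The bound on surprises is the halving argument from online learning [16]. Related space bounds concern ABA detection with bounded objects [17], buffer pools for publication by `CAS` [18], and coded storage on fault-prone servers [19]. Attiya, Oshman and Schiller [20] raise the question of succinctness for lock-free dictionaries.

## 6 Discussion

As long as counters do not overflow, an obstruction-free bounded queue or stack needs only a constant number of extra words, even when every word is a possible element. A deque needs $\Omega(T)$ extra words when $w=\Theta(\log C)$ and $T\le C^{1-\varepsilon}$, under the hypotheses of Theorem 3.

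Several questions remain open. We do not know whether a queue for arbitrary words can combine constant overhead with lock-freedom, or with constant time. We do not know the optimal overhead when bounded words must serve executions of unbounded length. For deques with $w\gg\log C$, Theorem 3 leaves a gap below the $O(Tw)$-bit upper bound. More generally, it would be useful to characterize the objects whose specification can absorb a stale step, as those of queues and stacks do.
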